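\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A sharp logarithmic bound on the nonlinearity of the\\ Bayesian control limit with multiple assignable causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the infinite-horizon Bayesian control of a process that may move from an in-control state to one of $N$ absorbing out-of-control states. Wang and Lee proved that the optimal policy has a convex, non-increasing conditional control limit. Under the same assumptions, we prove that this limit cannot be far from linear. For arbitrary observation densities and every net false alarm penalty $K>0$, a hyperplane lies between the optimal limits for $K$ and for $\kappa_NK$, where $\kappa_N\le 3\ln N+10$ and $\kappa_N=(1+o(1))\ln N$. The leading constant is best possible: for every $N\ge2$, the factor $\ln N$ fails in some model with normal mean shifts. We also give a formula, free of dynamic programming, that locates the optimal limit within a factor $26$ in the penalty for all $N$ and all densities. For distinct normal mean shifts in a common direction, the limit is strictly convex wherever it is positive.
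\end{abstract}

\section{Introduction}

A production process can usually fail in several ways. Each assignable cause has its own cost and its own effect on the measurements. A Bayesian control chart tracks the posterior probability of every cause and stops the process when these probabilities cross a control limit. With one cause the limit is a number (Girshick and Rubin 1952, Shiryaev 1963, Makis 2008). With $N$ causes it is a surface in an $N$-dimensional simplex.

The main theorem of Wang and Lee (2012, Theorem~2) says that this surface is the graph of a convex, non-increasing function. Their Proposition~1 also places it between two hyperplanes. In terms of posterior odds, these differ by the factor $1/(1-e^{-\lambda h})$, where $\lambda$ is the total failure rate and $h$ is the sampling interval. This factor is unbounded as failures become rare or sampling becomes frequent.

Related structural results cover other models. Wang and Lee (2015) obtain a control limit over a finite horizon with general state transitions. Dayanik et al.\ (2008) prove convexity of the stopping regions in sequential change diagnosis. Krishnamurthy (2011) obtains switching curves under likelihood ratio orderings and studies linear approximations to them. For multidimensional Brownian detection, Ekstr\"om and Wang (2022) establish monotone boundaries, and Ernst and Peskir (2022) characterize a convex boundary and enclose it between hyperplanes. To our knowledge, no earlier result bounds the nonlinearity of the limit uniformly over densities, costs and failure rates.

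The purpose of this paper is to strengthen the theorem of Wang and Lee (2012) by such a bound, with no additional assumption. Convexity says that a mixture of stopping beliefs is a stopping belief. We prove a reverse statement: a mixture of continuation beliefs is a continuation belief once the net false alarm penalty is multiplied by a factor that depends only on the entropy of the mixing weights. It follows that the optimal limit is linear up to a factor $(1+o(1))\ln N$ in the penalty. We show that this is sharp in the worst case, and that an explicit nonlinear limit achieves the factor $26$ for every $N$.

Several ingredients are borrowed. Our break-even penalty is an index in the sense of Gittins (1979). Repeated use of a one-sided test goes back at least to Lorden (1971). The ratio in Section~4 has the form that Luby et al.\ (1993) use to analyze restarts. Lemma~\ref{lem:age} is a ``new better than used'' argument from reliability theory (Barlow and Proschan 1975). The cost $\ln(1/w_i)$ of giving weight $w_i$ to an alternative is familiar from the asymptotic theory of mixture tests (Fellouris and Tartakovsky 2012). The use of many scales of shift in a lower bound is in the spirit of Farrell (1964).

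Section~2 describes the model and Section~3 presents the main theorem. Section~4 gives the explicit limit. Section~5 treats normal mean shifts, including sharpness, and Section~6 concludes. Proofs are in the appendix.

\section{The Model}

We use the model of Wang and Lee (2012) and rewrite it in terms of posterior odds.

\subsection{Process dynamics}

The hidden state $X_t\in\{0,1,\dots,N\}$ is a continuous-time Markov chain. State $0$ is in control, and the chain jumps from it to state $i$ at rate $\lambda_i>0$. States $1,\dots,N$ are absorbing. At time $nh$ we observe $Y_n$. Given the states, the observations are independent, and $Y_n$ has density $f_i$ if $X_{nh}=i$. The densities are arbitrary and may be taken with respect to any $\sigma$-finite measure. Put
\[
\lambda=\sum_{i=1}^N\lambda_i,\qquad q=e^{-\lambda h},\qquad p_i=(1-q)\lambda_i/\lambda .
\]
The belief $\Pi=(\pi_0,\dots,\pi_N)$ lies in the probability simplex $S^N$. After an observation $y$ it becomes $\Pi_h(y,\Pi)$, the normalization of the vector
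\[
\big(q\pi_0f_0(y),\ (\pi_1+p_1\pi_0)f_1(y),\ \dots,\ (\pi_N+p_N\pi_0)f_N(y)\big).
\]
The sum of these entries is the predictive density $f(y\mid\Pi)$.

When $\pi_0>0$, we write $x=(\pi_1,\dots,\pi_N)/\pi_0\in\mathbb R_+^N$ for the odds. This change of coordinates maps line segments onto line segments. With $\ell_i=f_i/f_0$, the odds started from $\phi_0^x=x$ evolve by
\begin{equation}\label{eq:odds}
\phi^x_{n,i}=q^{-1}(\phi^x_{n-1,i}+p_i)\,\ell_i(Y_n).
\end{equation}
Hence $q^n\phi^x_{n,i}=q^n\phi^0_{n,i}+x_iL_{n,i}$, where $L_{n,i}=\prod_{j=1}^n\ell_i(Y_j)$. The unit vectors of $\mathbb R^N$ are denoted by $e_i$.

\subsection{The Optimality Equations}

A running process earns reward at rate $r$, and in state $i\ge1$ it incurs cost at rate $c_i>r$. Each sample costs $d\ge0$. Stopping in state $i$ costs $T_i$, so $T_0$ is the false alarm penalty. Write $\mathbf T=(T_0,\dots,T_N)'$ and $\gamma=1-(1-q)/(\lambda h)$, and define
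\[
R_0=\frac{\gamma h\sum_{i\ge1}c_i\lambda_i/\lambda-rh+d}{1-q}+\sum_{i\ge1}\frac{T_i\lambda_i}{\lambda},
\qquad K=T_0-R_0 .
\]
We call $K$ the \emph{net false alarm penalty}. Whenever $K$ is varied, only $T_0$ changes. Postponing the stop by one period gains $a=(1-q)K$ on average in state $0$, and loses $b_i=(c_i-r)h+d>0$ in state $i\ge1$.

Let $V_m$ be the optimal expected reward with at most $m$ periods left, and let $V=\lim_mV_m$. The excess $\tilde V_m(\Pi)=V_m(\Pi)+\Pi\mathbf T$ satisfies $\tilde V_0=0$ and
\begin{equation}\label{eq:dp}
\tilde V_{m+1}(\Pi)=\max\Big\{0,\ a\pi_0-\sum_{i=1}^Nb_i\pi_i+\int\tilde V_m(\Pi_h(y,\Pi))f(y\mid\Pi)\,dy\Big\}.
\end{equation}
The stopping region is $\Gamma(K)=\{\Pi:V(\Pi)=-\Pi\mathbf T\}$. It is all of $S^N$ if $K\le0$, so we assume $K>0$ throughout.

From now on, $P$ and $E$ refer to a reference measure under which the $Y_n$ are independent with density $f_0$. A \emph{rule} is a stopping time with values in $\{0,1,\dots,\infty\}$ for the filtration $(\mathcal F_n)$ generated by the observations and an independent randomization at time $0$. Let $\Theta\ge1$ be independent of this filtration, with $P(\Theta>n)=q^n$. For a rule $\tau$, define
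\begin{align*}
\Lambda(\tau)&=E[\tau\wedge\Theta]=E\sum_{n<\tau}q^n,&
U(\tau)&=P(\Theta\le\tau)=1-Eq^\tau=(1-q)\Lambda(\tau),\\
D_x(\tau)&=E\sum_{n<\tau}\sum_{i=1}^Nb_ix_iL_{n,i},&
C_x(\tau)&=E\sum_{n<\tau}q^n\,b\cdot\phi_n^x=C_0(\tau)+D_x(\tau).
\end{align*}
All four quantities increase with $\tau$, and $D_x$ is linear in $x$. The number $U(\tau)$ is the probability of avoiding a false alarm when the process starts in control. Put
\[
W(x)=\sup_\tau\{KU(\tau)-C_x(\tau)\},\qquad
\tau^x=\inf\{n\ge0:W(\phi_n^x)=0\}.
\]
The function $W$ is convex and non-increasing, with values in $[0,K]$. The next lemma is the usual change of measure.

\begin{lemma}\label{lem:red}
We have $V(\Pi)+\Pi\mathbf T=\pi_0W(x)$ if $\pi_0>0$, and $V(\Pi)+\Pi\mathbf T=0$ if $\pi_0=0$. Moreover, $W=\max\{0,Q\}$, where $Q(x)=a-b\cdot x+qEW(\phi_1^x)$. For every rule $\sigma$,
\begin{equation}\label{eq:mart}
W(x)=KU(\tau^x\wedge\sigma)-C_x(\tau^x\wedge\sigma)+E\big[q^\sigma W(\phi^x_\sigma);\ \sigma<\tau^x\big].
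\end{equation}
In particular, $\tau^x$ is optimal.
\end{lemma}

\section{Structure of the Optimal Policy}

We first describe all the stopping regions by one function, then bound its nonlinearity, and finally return to the control limit. Define the \emph{break-even penalty}
\[
\nu(x)=\inf_{\tau:\,U(\tau)>0}\frac{C_x(\tau)}{U(\tau)},
\]
which does not depend on $K$.

\begin{lemma}\label{lem:index}
A belief with $\pi_0>0$ lies in $\Gamma(K)$ if and only if $\nu(x)\ge K$. The function $\nu$ is concave and strictly increasing in each coordinate, and
\begin{equation}\label{eq:old}
b\cdot x\le\nu(x)\le\frac{b\cdot x}{1-q}.
\end{equation}
For each $i$ there is a unique $A_i>0$ with $\nu(A_ie_i)=K$.
\end{lemma}

The bounds \eqref{eq:old} are those of Wang and Lee (2012, Proposition~1). The number $A_i$ marks the point where the optimal limit meets the edge of $S^N$ joining states $0$ and $i$.

Consider a finite mixture $x=\sum_kw_kx^k$ of odds vectors, with $w_k>0$ and $\sum_kw_k=1$. Let $H(w)=\sum_kw_k\ln(1/w_k)$. Rules that work well at the points $x^k$ can be merged into one rule for $x$.

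\begin{lemma}\label{lem:restart}
Let $\beta,\chi,u>0$. Suppose that rules $\tau_k$ satisfy $\rho_k:=1-Ee^{-\beta\tau_k}>0$ and $D_{x^k}(\tau_k)\le\chi\rho_k$. Then there is a rule $\sigma$ with
\[
Ee^{-\beta\sigma}\le e^{-u},\qquad D_x(\sigma)\le\chi\,(H(w)+u).
\]
\end{lemma}

This controls the cost of a failure that has already occurred. To control future failures, we also stop at $\tau^*:=\tau^0$, the optimal rule for a process known to start in control. Its mean in-control run $M=\Lambda(\tau^*)\ge1$ supplies the right time scale for $\beta$.

\begin{lemma}\label{lem:age}
We have $\tau^x\le\tau^*$ for every $x$. Every rule $\tau\le\tau^*$ satisfies, for integers $n\ge0$ and reals $t\ge0$ and $\beta>0$,
\begin{align}
E\Big[\sum_{j\ge n}q^j1_{\{j<\tau\}}\Bigm|\mathcal F_n\Big]&\le Mq^n1_{\{n<\tau\}},\label{eq:age1}\\
E(\tau\wedge\Theta-t)^+&\le\Lambda(\tau)e^{-t/M},\label{eq:age2}\\
1-Ee^{-\beta\tau}&\ge\frac{\beta\Lambda(\tau)}{1+\beta M}.\label{eq:age3}
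\end{align}
\end{lemma}

For $\varepsilon,u>0$, let $\omega(\varepsilon,u)=(1+\varepsilon)\exp\{-\varepsilon(1+u)/(1+\varepsilon)\}$. Define two non-decreasing functions of $H\ge0$:
\begin{equation}\label{eq:kappa}
\kappa(H)=\inf_{\varepsilon,u:\ \omega(\varepsilon,u)<1}\frac{1+(1+\varepsilon)(H+u)}{1-\omega(\varepsilon,u)},
\qquad
g(H)=\inf_{u>0}\frac{H+u}{1-e^{-u}} .
\end{equation}
Differentiation shows that $g(H)$ is the root $g\ge1$ of $g=H+1+\ln g$. Finally, let
\[
\eta=\frac{W(0)}K=\frac{V(1,0,\dots,0)+T_0}{T_0-R_0}\in(0,1].
\]
This is the optimal gain over stopping at once, as a fraction of the gain attainable if each sample revealed the state.

\begin{lemma}[Reverse convexity]\label{lem:rev}
Suppose that $\nu(x^k)<K$ for every $k$. Let $x=\sum_kw_kx^k$ and $H=H(w)$.
\begin{enumerate}
\item For all $\varepsilon,u>0$ there is a rule $\tau\le\tau^*$ with
\[
\Lambda(\tau)\ge(1-\omega(\varepsilon,u))M,\qquad C_x(\tau)\le aM\,[1+(1+\varepsilon)(H+u)].
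\]
Consequently, $\nu(x)\le\kappa(H)K$.
\item If $0\le\theta<\eta/g(H)$, then $\nu(\theta x)<K$.
\end{enumerate}
\end{lemma}

Let $\Pi_{(-i)}=(\pi_j:1\le j\le N,\ j\ne i)$. With the $A_j$ computed at penalty $K$, put
\[
s(x)=\sum_{j=1}^N\frac{x_j}{A_j},\qquad
\Delta_\alpha=\Big\{\Pi\in S^N:\sum_{j=1}^N\frac{\pi_j}{A_j}\ge\alpha\pi_0\Big\}\quad(\alpha>0).
\]
A belief lies in $\Delta_\alpha$ exactly when $\pi_i$ is at least the linear limit
\[
\bar B_i^\alpha(\Pi_{(-i)})=\frac{\big[\alpha-\sum_{j\ne0,i}(\alpha+1/A_j)\pi_j\big]^+}{\alpha+1/A_i}.
\]
We can now state the main result. Its first assertion is the theorem of Wang and Lee (2012), and the two numbered parts are the improvement.

\begin{theorem}[Nearly linear conditional control limit]\label{thm:main}
For arbitrary densities and every $K>0$, there is a convex, componentwise non-increasing function $B_i(\,\cdot\,;K)$ such that $\Pi\in\Gamma(K)$ if and only if $\pi_i\ge B_i(\Pi_{(-i)};K)$. It has the following properties.
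\begin{enumerate}
\item With $\kappa_N=\kappa(\ln N)$, we have $\Gamma(\kappa_NK)\subseteq\Delta_1\subseteq\Gamma(K)$. Equivalently,
\[
B_i(\,\cdot\,;K)\ \le\ \bar B_i^1\ \le\ B_i(\,\cdot\,;\kappa_NK).
\]
Here $\kappa_N\le3\ln N+10$ for all $N$, and $\kappa_N=\ln N+O(\sqrt{\ln N\,\ln\ln N})$ as $N\to\infty$.
\item With $\alpha=\eta/g(\ln N)$, we have $\Delta_1\subseteq\Gamma(K)\subseteq\Delta_\alpha$. Equivalently,
\[
\bar B_i^\alpha\ \le\ B_i(\,\cdot\,;K)\ \le\ \bar B_i^1 .
\]
Here $g(\ln N)=\ln N+\ln\ln N+1+o(1)$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
On every sample path, the linear chart $\Delta_1$ stops no earlier than the optimal chart for $K$ and no later than the optimal chart for $\kappa_NK$. The factor depends on $N$ alone. The factor $1/(1-q)$ in \eqref{eq:old} can be the smaller one when failures are frequent, but it diverges as $\lambda h\to0$.
\end{remark}

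\begin{remark}\label{rem:eta}
Stopping at a fixed time $m$ gives $\eta\ge1-q^m-C_0(m)/K$. Thus $\eta\to1$ as $K\to\infty$ with the other data fixed.
\end{remark}

Part~2 keeps the penalty fixed, at the price of the factor $\eta$. That factor cannot be removed.

\begin{proposition}\label{prop:eta}
There are models with $N=3$ and arbitrarily small $\eta$ in which some stopping belief has $s(x)\le6\eta$.
\end{proposition}

\section{An Explicit Approximation of the Optimal Policy}

The dependence on $N$ disappears if the approximating limit may be curved. Run the recursion \eqref{eq:odds} on in-control data for an independent geometric time, and set
\[
Z^x=\sum_{n<\Theta}q^n\,b\cdot\phi_n^x,\qquad
\mu(x)=\inf_{z>0}\frac{z}{P(Z^x\le z)},
\]
with $z/0=\infty$. The variable $Z^x$ is affine in $x$ and can be simulated directly. Its definition involves neither a value function nor a choice of stopping rule.

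\begin{theorem}[Dimension-free control limit]\label{thm:explicit}
For every $N$, all densities and all $x\in\mathbb R_+^N$,
\[
\nu(x)\le\mu(x)\le26\,\nu(x).
\]
Thus it is optimal to continue if $\mu(x)<K$, and it is optimal to stop if $\mu(x)\ge26K$.
\end{theorem}

In particular, the chart that stops when $\mu(x)\ge K$ or $\pi_0=0$ has a stopping region between $\Gamma(K)$ and $\Gamma(K/26)$.

\section{Normal Mean Shifts}

In this section $f_0$ is the standard normal density, and $f_i$ is normal with mean $\delta_i$ and variance one. Up to location and scale, this is the family in the numerical studies of Wang and Lee (2012). It already contains models that make Theorem~\ref{thm:main} asymptotically sharp. Let $G_0=0$ and $G_i=g(G_{i-1})$ for $i\ge1$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $N\ge2$ and $0<\kappa<G_N/N$. There are shifts $\delta_1>\dots>\delta_N>0$ and failure rates such that, for all sufficiently large $K$:
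\begin{enumerate}
\item no convex set contains $S^N\setminus\Gamma(K)$ and is contained in $S^N\setminus\Gamma(\kappa K)$;
\item $\Gamma(K)$ is not contained in $\Delta_{1/\kappa}$.
\end{enumerate}
Moreover, $G_N/N>\ln N$ for every $N$, and $G_N/N\ge\ln N+\ln\ln N-o(1)$ as $N\to\infty$.
\end{theorem}

Part~1 rules out every hyperplane, whatever its coefficients. The best factor in Theorem~\ref{thm:main}(1) that is valid for all models is therefore $(1+o(1))\ln N$. By Part~2 and Remark~\ref{rem:eta}, the number $g(\ln N)$ in Theorem~\ref{thm:main}(2) is within an additive $1+o(1)$ of the best possible.

For shifts in a common direction, the optimal limit has no flat piece.

\begin{proposition}\label{prop:strict}
Let $N\ge2$, and let the $\delta_j$ be distinct, nonzero and of the same sign. Then $B_i(\,\cdot\,;K)$ is strictly convex on every line segment on which it is positive.
\end{proposition}

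\section{Conclusions}

For $N$ absorbing assignable causes, the optimal control limit is linear up to a factor $(1+o(1))\ln N$ in the net false alarm penalty, and this is sharp in the worst case. An explicit nonlinear limit is accurate to a constant factor in every dimension.

Three questions remain. We have not determined the second-order term of the best factor in Theorem~\ref{thm:main}(1). We do not claim that the constant $26$ is optimal. Finally, Lemma~\ref{lem:restart} uses the fact that the observation law stays fixed after a failure, so transitions among out-of-control states would require another argument.

\appendix
\section*{Appendix: Proofs of Lemmas and Theorems}

\section{Proof of Lemma \ref{lem:red}}

Let $W_0=0$ and $W_{m+1}(x)=\max\{0,\,a-b\cdot x+qEW_m(\phi_1^x)\}$. The face $\pi_0=0$ is preserved by updating, so \eqref{eq:dp} gives $\tilde V_m=0$ there. The zeroth coordinate of $\Pi_h(y,\Pi)$ times $f(y\mid\Pi)$ equals $q\pi_0f_0(y)$. Induction in \eqref{eq:dp} therefore gives $\tilde V_m(\Pi)=\pi_0W_m(x)$ for $\pi_0>0$. Observations with $f_0(y)=0$ contribute zero, so no absolute continuity is needed.

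By backward induction, $W_m(x)$ is the supremum of $a\Lambda(\tau)-C_x(\tau)=KU(\tau)-C_x(\tau)$ over rules $\tau\le m$. For any rule, $U(\tau\wedge m)\uparrow U(\tau)\le1$ and $C_x(\tau\wedge m)\uparrow C_x(\tau)$. Hence $W_m\uparrow W$ and $W=\max\{0,Q\}$. It follows that
\[
\sum_{j<n\wedge\tau^x}q^j(a-b\cdot\phi_j^x)+q^{n\wedge\tau^x}W(\phi^x_{n\wedge\tau^x})
\]
is a martingale. Apply optional sampling at $\sigma\wedge m$ and let $m\to\infty$. Since $W$ is bounded and vanishes at $\phi^x_{\tau^x}$, this gives \eqref{eq:mart}. The choice $\sigma=\infty$ shows that $\tau^x$ is optimal. \qed

\section{Proof of Lemma \ref{lem:index}}

We have $W(x)>0$ exactly when some rule satisfies $KU(\tau)>C_x(\tau)$, that is, when $\nu(x)<K$. By truncation, the infimum defining $\nu$ may be restricted to bounded rules. It is then an infimum of affine functions, so $\nu$ is concave.

The term $n=0$ gives $D_x(\tau)\ge(b\cdot x)P(\tau\ge1)\ge(b\cdot x)U(\tau)$. This proves the lower bound in \eqref{eq:old}, and also $\nu(x+te_i)\ge\nu(x)+b_it$ for $t\ge0$. The rule $\tau=1$ gives the upper bound.

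The function $t\mapsto\nu(te_i)$ is continuous on $(0,\infty)$ by concavity and at $0$ by \eqref{eq:old}. It increases strictly from $0$ to $\infty$, which determines $A_i$. \qed

\section{Proof of Lemma \ref{lem:restart}}

For each $k$, run $\tau_k$ repeatedly. Each run starts when the previous one stops, and uses only subsequent observations and fresh randomization. Let $t_{k,j}$ be the end of the $j$th run, with $t_{k,0}=0$. If a run never ends, all later $t_{k,j}$ are infinite. Draw an independent Poisson variable $J_k$ with mean $(u+\ln(1/w_k))/\rho_k$, and put $\sigma_k=t_{k,J_k}$.

Since the observations are independent and identically distributed, $Ee^{-\beta t_{k,j}}=(1-\rho_k)^j$. Thus
\[
Ee^{-\beta\sigma_k}=\exp(-\rho_kEJ_k)=w_ke^{-u}.
\]
Each $(L_{n,i})_{n\ge0}$ is a nonnegative supermartingale starting at one, so $E[L_{t_{k,j},i};\,t_{k,j}<\infty]\le1$. Factoring the likelihood ratio at the start of each run gives
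\[
E\sum_{n<\sigma_k}L_{n,i}
=\sum_{j\ge0}P(J_k>j)\,E[L_{t_{k,j},i};\,t_{k,j}<\infty]\;E\sum_{n<\tau_k}L_{n,i}
\le EJ_k\;E\sum_{n<\tau_k}L_{n,i}.
\]
Therefore $D_{x^k}(\sigma_k)\le\chi(u+\ln(1/w_k))$.

Run all these rules on the same data and let $\sigma=\min_k\sigma_k$. Then $Ee^{-\beta\sigma}\le\sum_kEe^{-\beta\sigma_k}=e^{-u}$, and
\[
D_x(\sigma)\le\sum_kw_kD_{x^k}(\sigma_k)\le\chi(H(w)+u). \tag*{\qed}
\]

\section{Proof of Lemma \ref{lem:age}}

Since $\phi_n^x\ge\phi_n^0$ and $W$ is non-increasing, $\tau^x\le\tau^*$. For the same reason, on $\{n<\tau^*\}$ the residual time $\tau^*-n$ is at most the rule $\tau^*$ applied afresh to $Y_{n+1},Y_{n+2},\dots$. That fresh copy is independent of $\mathcal F_n$, which proves \eqref{eq:age1}.

Let $R=\tau\wedge\Theta$ and $\psi(t)=E(R-t)^+$. Taking expectations in \eqref{eq:age1} gives $\psi(n)\le MP(R>n)$. Because $R$ is integer valued, for non-integer $t$ we have
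\[
\psi(t)\le\psi(\lfloor t\rfloor)\le MP(R>t)=-M\psi'(t).
\]
The function $\psi$ is continuous and piecewise linear with $\psi(0)=\Lambda(\tau)$, so \eqref{eq:age2} follows.

Finally, use the identity $1-e^{-\beta y}=\beta y-\beta^2\int_0^\infty e^{-\beta t}(y-t)^+dt$ for $y\ge0$. Since $\tau\ge R$,
\[
1-Ee^{-\beta\tau}\ge1-Ee^{-\beta R}\ge\Lambda(\tau)\Big(\beta-\frac{\beta^2}{\beta+1/M}\Big)=\frac{\beta\Lambda(\tau)}{1+\beta M}. \tag*{\qed}
\]

\section{Proof of Lemma \ref{lem:rev}}

Let $\tau_k=\tau^{x^k}$. Since $W(x^k)>0$, we have $1\le\tau_k\le\tau^*$ and
\begin{equation}\label{eq:good}
D_{x^k}(\tau_k)\le C_{x^k}(\tau_k)<KU(\tau_k)=a\Lambda(\tau_k).
\end{equation}

\emph{Part 1.} Take $\beta=1/(\varepsilon M)$. By \eqref{eq:age3}, $\Lambda(\tau_k)\le(1+\varepsilon)M(1-Ee^{-\beta\tau_k})$. Lemma~\ref{lem:restart} thus applies with $\chi=(1+\varepsilon)aM$. Let $\sigma$ be the resulting rule, and put $\tau=\tau^*\wedge\sigma$. Since $C_0(\tau^*)=aM-W(0)\le aM$,
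\[
C_x(\tau)\le C_0(\tau^*)+D_x(\sigma)\le aM[1+(1+\varepsilon)(H+u)].
\]
For $t\ge0$, inequality \eqref{eq:age2} and the bound $y^+\le\beta^{-1}e^{\beta y-1}$ give
\begin{align*}
M-\Lambda(\tau)=E(\tau^*\wedge\Theta-\sigma)^+
&\le E(\tau^*\wedge\Theta-t)^++E(t-\sigma)^+\\
&\le Me^{-t/M}+\varepsilon Me^{t/(\varepsilon M)-1-u}.
\end{align*}
At $t=M\varepsilon(1+u)/(1+\varepsilon)$ the right side equals $M\omega(\varepsilon,u)$. This proves the two inequalities. Dividing $C_x(\tau)$ by $U(\tau)=(1-q)\Lambda(\tau)$ and optimizing over $\varepsilon$ and $u$ gives $\nu(x)\le\kappa(H)K$.

\emph{Part 2.} Take $\beta=\lambda h$, so that $1-Ee^{-\beta\tau_k}=U(\tau_k)$. By \eqref{eq:good}, Lemma~\ref{lem:restart} applies with $\chi=K$. It gives a rule $\sigma$ with $Eq^\sigma\le e^{-u}$ and $D_x(\sigma)\le K(H+u)$. Put $\tau=\tau^*\wedge\sigma$. From \eqref{eq:mart} at the origin and $W\le W(0)$,
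\[
KU(\tau)-C_0(\tau)\ge W(0)(1-e^{-u}).
\]
Hence $W(\theta x)\ge K[\eta(1-e^{-u})-\theta(H+u)]$. If $\theta<\eta/g(H)$, this is positive for some $u>0$. \qed

\section{Proof of Theorem \ref{thm:main}}

We include the known assertion for completeness. By Lemma~\ref{lem:red},
\[
V(\Pi)+\Pi\mathbf T=\sup_{\tau\text{ bounded}}\big\{\pi_0(KU(\tau)-C_0(\tau))-D_{(\pi_1,\dots,\pi_N)}(\tau)\big\}.
\]
This is a nonnegative supremum of linear functions, so its zero set $\Gamma(K)$ is closed and convex. The set contains the face $\pi_0=0$. Moving probability from state $0$ to other states does not decrease any odds, and hence preserves $\Gamma(K)$. Let $B_i$ be the least value of $\pi_i$ in $\Gamma(K)$ for given $\Pi_{(-i)}$. These facts give the threshold property, convexity and monotonicity.

If $s(x)\ge1$, then $x$ dominates a convex combination of the points $A_je_j$. Lemma~\ref{lem:index} gives $\nu(x)\ge K$, so $\Delta_1\subseteq\Gamma(K)$.

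The origin is a continuation point for every positive penalty. For $x\ne0$, write $s=s(x)$ and $w_j=x_j/(sA_j)$, omitting indices with $x_j=0$. Then $H(w)\le\ln N$ and
\begin{equation}\label{eq:mix}
x=\sum_jw_j\,(sA_je_j).
\end{equation}
If $s<1$, choose $K'<K$ with $\nu(sA_je_j)<K'$ for all $j$. Lemma~\ref{lem:rev}(1) at penalty $K'$ gives $\nu(x)\le\kappa_NK'<\kappa_NK$. Thus $\Gamma(\kappa_NK)\subseteq\Delta_1$.

If $s<\eta/g(\ln N)$, choose $t\in(0,1)$ with $\theta=s/t<\eta/g(\ln N)$. Lemma~\ref{lem:rev}(2), applied to the points $tA_je_j$, gives $\nu(x)<K$. Thus $\Gamma(K)\subseteq\Delta_\alpha$.

It remains to estimate the constants. The choice $\varepsilon=1$, $u=3$ has $\omega=2e^{-2}<0.28$, so
\[
\kappa(H)\le(7+2H)/0.72\le10+3H.
\]
For large $H$, take $\varepsilon=\sqrt{(\ln H)/H}$ and $1+u=(1+1/\varepsilon)\ln H$. Then $\omega=(1+\varepsilon)/H$, and $H\le\kappa(H)\le H+O(\sqrt{H\ln H})$. Finally, $g=H+1+\ln g$ implies $g(H)=H+\ln H+1+o(1)$. \qed

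\section{Proof of Proposition \ref{prop:eta}}

Fix $\varepsilon\in(0,1)$. Take $1-q=\varepsilon^2$ and $K=\varepsilon^{-2}$, so that $a=1$. Let $f_1=f_0$, let $f_2$ have support disjoint from that of $f_0$, and let $f_3=(q\varepsilon/2)f_0+(1-q\varepsilon/2)f_2$. Choose the costs so that $b_1=b_2=1$ and $b_3=2(1-\varepsilon)/(\varepsilon p_3)$. If $x_3=0$, then \eqref{eq:odds} gives, $P$-almost surely for all $n\ge1$,
\[
\phi^x_{n,1}\ge x_1,\qquad\phi^x_{n,2}=0,\qquad
1-\varepsilon\le b_3\phi^x_{n,3}\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\frac\varepsilon2 .
\]
Hence $W(0)\le1+\varepsilon q/(1-q)\le2/\varepsilon$.

For a lower bound, fix $m$ with $1+(\varepsilon/2)\sum_{n=1}^{m-1}q^n>1/(2\varepsilon)$. The contribution of cause~1 to $C_0(m)$ tends to zero with $p_1$. For small $p_1$ we therefore have $W(0)\ge1/(2\varepsilon)$, and so $\varepsilon/2\le\eta\le2\varepsilon$.

By \eqref{eq:old}, $A_1\ge1$. Since $Q(te_2)=W(0)-t$, we have $A_2=W(0)$. At $x=(\varepsilon,1,0)$ every term $a-b\cdot\phi_n^x$ is nonpositive, so $x$ is a stopping point. It satisfies $s(x)\le3\varepsilon\le6\eta$. \qed

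\section{Proof of Theorem \ref{thm:explicit}}

For $z>0$, let $\tau_z=\inf\{n\ge0:\sum_{j\le n}q^jb\cdot\phi_j^x>z\}$. Then $C_x(\tau_z)\le z$ and $\{\Theta\le\tau_z\}=\{Z^x\le z\}$. Hence $\nu(x)\le\mu(x)$.

Conversely, take any $K>\nu(x)$ and put $U^*=(1-q)M$. Apply Lemma~\ref{lem:rev}(1) to the single point $x$, with $H=0$, $\varepsilon=1$ and $u=4$. Since $\omega=2e^{-5/2}<0.165$, we obtain a rule $\tau\le\tau^*$ with
\[
U(\tau)\ge0.835\,U^*,\qquad C_x(\tau)\le9KU^*.
\]
Let $\mathcal A=\{\Theta\le\tau\}$, so that $P(\mathcal A)=U(\tau)$. By \eqref{eq:age1},
\[
P(n<\Theta\le\tau\mid\mathcal F_n)=(1-q)E\Big[\sum_{j\ge n}q^j1_{\{j<\tau\}}\Bigm|\mathcal F_n\Big]\le U^*1_{\{n<\tau\}}.
\]
Multiplying by $q^nb\cdot\phi_n^x$, taking expectations and summing over $n$ gives
\[
E[Z^x;\mathcal A]\le U^*C_x(\tau)\le9K(U^*)^2.
\]
The number $\mu=\mu(x)$ is finite, and we may assume that it is positive. Since $P(Z^x\le z)\le z/\mu$ for all $z>0$,
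\[
E[Z^x;\mathcal A]=\int_0^\infty P(\mathcal A,\,Z^x>z)\,dz\ge\int_0^\infty\Big(U(\tau)-\frac z\mu\Big)^+dz=\frac{\mu\,U(\tau)^2}2 .
\]
Therefore $\mu\le18K/0.835^2<26K$. Let $K\downarrow\nu(x)$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

\emph{Step 1: large penalties.} Let $\bar\nu(x)=\inf_{U(\tau)>0}D_x(\tau)/U(\tau)$. This function is positively homogeneous, and $b\cdot x\le\bar\nu(x)\le\nu(x)$. The infimum may be taken over bounded rules, for which $C_0(\tau)<\infty$. Hence $\nu(tx)/t\to\bar\nu(x)$ as $t\to\infty$. In particular, $K/A_i\to\bar\nu(e_i)$ as $K\to\infty$.

Put $I_i=\delta_i^2/2$ and $v_i=I_i/b_i$. It suffices to find a model with
\begin{equation}\label{eq:target}
\bar\nu(v)>\kappa\sum_{i=1}^N\bar\nu(v_ie_i).
\end{equation}
Indeed, $x=Kv/\bar\nu(v)$ then satisfies $\nu(x)\ge K$ and $\nu(\kappa x)\ge\kappa K$, while $s(x)<1/\kappa$ for large $K$. This gives Part~2. By \eqref{eq:mix}, the point $\kappa x$ is a convex combination of continuation points for $K$. It is a stopping point for $\kappa K$, which gives Part~1.

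Consider a sequence of models indexed by integers $j\to\infty$, with
\[
\delta_i=j^{-i},\qquad\lambda h=j^{-2N-2}.
\]
Set $n_0=0$ and $n_i=j^{2i+1}$ for $1\le i\le N$. Then $n_{i-1}I_i\to0$, $n_iI_i\to\infty$ and $P(\Theta\le n_N)\to0$. Let $P_i$ and $E_i$ refer to independent observations with density $f_i$. By a change of measure, $D_{v_ie_i}(\tau)=I_iE_i\tau$. We show that $\limsup_j\bar\nu(v_ie_i)\le1$ and $\liminf_j\bar\nu(v)\ge G_N$. These imply \eqref{eq:target} for large $j$.

\emph{Step 2: one cause.} Fix $t>0$ and let $\tau$ be the first $n$ with $\ln L_{n,i}\ge t$. The maximal inequality gives $U(\tau)\ge P(\tau=\infty)\ge1-e^{-t}$.

Under $P_i$, the increments $\xi$ of $\ln L_{n,i}$ are normal with mean $I_i$ and variance $\delta_i^2$. Given $\tau$ and the preceding path, the overshoot has the law of $\xi-y$ given $\xi\ge y$, for some $y>0$. The normal law has decreasing mean residual life, so the mean overshoot is at most $E_i[\xi\mid\xi\ge0]=O(\delta_i)$. Wald's identity gives $I_iE_i\tau\le t+O(\delta_i)$. Thus $\limsup_j\bar\nu(v_ie_i)\le t/(1-e^{-t})$, which tends to $1$ as $t\downarrow0$.

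\emph{Step 3: all causes.} Suppose that $\bar\nu(v)<\chi$ along a subsequence, and fix $u>0$. Lemma~\ref{lem:restart}, with one point and $\beta=\lambda h$, gives rules $\sigma$, depending on $j$, with
\begin{equation}\label{eq:budget}
U(\sigma)\ge1-e^{-u},\qquad\sum_iI_iE_i\sigma\le\chi u .
\end{equation}
Pass to a further subsequence along which $P(\sigma>n_i)\to\alpha_i$ for $0\le i\le N$. Since $U(\sigma)\le P(\Theta\le n_N)+P(\sigma>n_N)$,
\[
\alpha_0\ge\dots\ge\alpha_N\ge1-e^{-u}>0.
\]

Fix $i\ge1$ and consider the events
\[
F_1=\{\sigma\le n_{i-1}\},\qquad F_2=\{n_{i-1}<\sigma\le n_i\},\qquad F_3=\{\sigma>n_i\}.
\]
By \eqref{eq:budget}, $E_i\sigma<\infty$. Also $E_i[L_{\sigma,i}^{-1};F_l]\le P(F_l)$. Wald's identity and Jensen's inequality on each event give
\[
I_iE_i\sigma=E_i\ln L_{\sigma,i}\ge\sum_{l=1}^3P_i(F_l)\ln\frac{P_i(F_l)}{P(F_l)} .
\]
The first term is at least $P_i(F_1)-P(F_1)$. This tends to zero by Pinsker's inequality, because $n_{i-1}I_i\to0$. The third term is at least $P_i(F_3)\ln P_i(F_3)$. This also tends to zero, because $P_i(F_3)\le\chi u/(n_iI_i)\to0$.

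The same estimates give $P_i(F_2)\to\alpha_{i-1}$, while $P(F_2)\to\alpha_{i-1}-\alpha_i$. Hence
\[
\liminf_jI_iE_i\sigma\ge\alpha_{i-1}u_i,\qquad u_i:=\ln\frac{\alpha_{i-1}}{\alpha_{i-1}-\alpha_i}.
\]
Here $u_i>0$, and $u_i<\infty$ by \eqref{eq:budget}. Since $1-e^{-u_i}=\alpha_i/\alpha_{i-1}$, the definition of $g$ gives $G_i\alpha_i\le(G_{i-1}+u_i)\alpha_{i-1}$. Summing over $i$,
\[
G_N(1-e^{-u})\le G_N\alpha_N\le\sum_i\alpha_{i-1}u_i\le\chi u .
\]
Letting $u\downarrow0$ gives $\chi\ge G_N$, as required.

\emph{Step 4: the size of $G_N$.} The relation $G_i=G_{i-1}+1+\ln G_i$ gives $G_i\ge i$ and
\[
G_N=N+\sum_{i=1}^N\ln G_i\ge N+\ln N!>N\ln N.
\]
Substituting $G_i\ge i\ln i$ for $i\ge3$ in the same sum gives
\[
G_N\ge N+\ln N!+\sum_{i=3}^N\ln\ln i\ge N\ln N+N\ln\ln N-o(N). \tag*{\qed}
\]

\section{Proof of Proposition \ref{prop:strict}}

By reflection, assume that all shifts are positive. The formula for $Q$ defines a finite convex function on $\{x:x_j>-p_j\text{ for all }j\}$, so $Q$ is locally Lipschitz on $\mathbb R_+^N$. Also,
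\begin{equation}\label{eq:Q}
a-b\cdot x\le Q(x)\le K-b\cdot x,\qquad Q(x+te_j)\le Q(x)-b_jt\quad(t\ge0).
\end{equation}
A belief with $\pi_i=B_i>0$ is a stopping belief and a limit of continuation beliefs. By \eqref{eq:Q} and continuity, it has $\pi_0>0$ and $Q(x)=0$. It therefore suffices to show that $Q$ cannot vanish on a segment $\{x+t\xi:|t|\le1\}\subseteq\mathbb R^N_+$ with $\xi\ne0$. Suppose that it does.

Whenever $Q$ is affine on a segment, $W$ is affine on the image of that segment under one update \eqref{eq:odds}, for every observation $y$. To see this, note that the midpoint convexity gap of $W$ on the image is nonnegative and continuous in $y$, and has integral zero against $f_0>0$.

For all sufficiently negative first observations $y_1$, the image of our segment lies in $\{b\cdot z<a\}$, where $W=Q$. Applying the preceding fact twice shows that $t\mapsto W(\phi_2^{x+t\xi})$ is affine for every second observation $y_2$.

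By \eqref{eq:Q} and continuity, we can choose $y_2$ so that $z=\phi_2^x$ satisfies $Q(z)=0$. A nonnegative affine function that vanishes at the midpoint of a segment vanishes on all of it. Hence
\begin{equation}\label{eq:flat}
Q(z\pm\zeta)\le0,\qquad\text{where }\zeta_j=q^{-2}\xi_j\,\ell_j(y_1)\ell_j(y_2).
\end{equation}
Let $y_1\to-\infty$. Then $\phi_1^x\to0$ and $a\le b\cdot z\le K$. Thus $y_2$ stays bounded, and $z$ stays in a compact subset of the open orthant.

Among the indices with $\xi_j\ne0$, let $k$ have the smallest shift. Since $\ell_j(y)=e^{\delta_jy-\delta_j^2/2}$, we have $\zeta\to0$ and $\zeta_j=o(|\zeta_k|)$ for $j\ne k$. Choose the sign for which $\pm\zeta_k<0$. By \eqref{eq:Q} and the Lipschitz property,
\[
Q(z\pm\zeta)\ge b_k|\zeta_k|-o(|\zeta_k|)>0
\]
for sufficiently negative $y_1$. This contradicts \eqref{eq:flat}. \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

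Barlow, R. E., F. Proschan. 1975. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, New York.

Dayanik, S., C. Goulding, H. V. Poor. 2008. Bayesian sequential change diagnosis. \emph{Math. Oper. Res.} \textbf{33} 475--496.

Ekstr\"om, E., Y. Wang. 2022. Multi-dimensional sequential testing and detection. \emph{Stochastics} \textbf{94}. arXiv:2009.02226.

Ernst, P. A., G. Peskir. 2022. Quickest real-time detection of a Brownian coordinate drift. \emph{Ann. Appl. Probab.} \textbf{32} 2652--2670.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.} \textbf{35} 36--72.

Fellouris, G., A. G. Tartakovsky. 2012. Nearly minimax one-sided mixture-based sequential tests. \emph{Sequential Anal.} \textbf{31}. arXiv:1110.0902.

Girshick, M. A., H. Rubin. 1952. A Bayes approach to a quality control model. \emph{Ann. Math. Statist.} \textbf{23} 114--125.

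Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{41} 148--177.

Krishnamurthy, V. 2011. Bayesian sequential detection with phase-distributed change time and nonlinear penalty. \emph{IEEE Trans. Inform. Theory} \textbf{57}. arXiv:1011.5298.

Lorden, G. 1971. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} \textbf{42} 1897--1908.

Luby, M., A. Sinclair, D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. \emph{Inform. Process. Lett.} \textbf{47} 173--180.

Makis, V. 2008. Multivariate Bayesian control chart. \emph{Oper. Res.} \textbf{56} 487--496.

Shiryaev, A. N. 1963. On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} \textbf{8} 22--46.

Wang, J., C.-G. Lee. 2012. The Bayesian process control with multiple assignable causes. arXiv:1212.2523.

Wang, J., C.-G. Lee. 2015. Multistate Bayesian control chart over a finite horizon. \emph{Oper. Res.} \textbf{63} 949--964.

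\endgroup
\end{document}
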